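# A Counting Proof for Information Fusion under Laws of Uniformly Bounded Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider fusers trained by minimizing the violation of a bounded law that relates $n$ parameters. Rao, Reister and Barhen stated a distribution-free sample size for this method, for laws of bounded variation in each variable and bounded fuser classes of finite pseudo-dimension. Their theorem is false as stated, so it cannot be proved at full strength: we give a two-sensor system in which even convergence fails. We prove a corrected theorem, in which each increment of the law is maximized over the other variables before the variation is summed. Suppose the resulting total variation $V$ is finite, $M$ bounds the fusers, and $\epsilon$ is the precision. A short counting argument then gives convergence, and it gives the original sample size, constants included, whenever $nV^3\epsilon\le 10^7M^4$. One further paragraph gives that sample size for all $n$ and $\epsilon$, with $M$ replaced by $\max\{M,V\}$. Sauer's lemma is the only result from learning theory that we use.

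**Keywords and Phrases:** Information fusion, non-smooth laws, bounded variation, pseudo-dimension, finite sample bounds.

## 1 Introduction

We consider a system whose parameters satisfy a known law $L(p_1,\dots,p_n)=0$ but are observed only through imperfect sensors and estimators. With no true values available for training, one can select the fuser $\hat f$ that violates the law least on a sample. The question is how large the sample must be for the expected violation $E(\hat f)$ to approach that of the best fuser $f^*$.

Rao, Reister and Barhen treated Lipschitz laws in [9] and non-smooth laws in [10]. Theorem 1 of [10] assumes that $|L|\le M_L$, that $L$ has bounded variation in each variable separately, and that the fuser classes are bounded by $M$ and have pseudo-dimensions summing to $d$. It asserts that $E(\hat f)\to E(f^*)$, and that

$$
s=\frac{256M_L^2}{\epsilon^2}\left[4d\ln\frac{128eM}{\epsilon}+(n+1)\ln\frac4\delta\right] \tag{1.1}
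$$

observations ensure $\mathbf P[E(\hat f)-E(f^*)>\epsilon]\le\delta$. A later journal paper [11] also treats non-smooth laws. We have seen only its abstract, and our comments concern [10].

Both assertions are false under these hypotheses. We repair them by measuring the variation uniformly in the other variables. The resulting quantity $V$ is finite for Lipschitz laws, for one-variable laws of bounded variation, and for all the example laws in [10]. For finite $V$ we prove convergence, and we prove (1.1) whenever $nV^3\epsilon\le10^7M^4$ or $V\le M$. Some dependence on $V$ is unavoidable.

The argument in [10] combines a Jordan decomposition, Haussler's covering bound and uniform convergence theorem [5], and product and sum rules for covers. Our main proof has two steps:

1. Cut each axis wherever the law has accumulated a fixed amount of variation, and use Sauer's lemma to count the ways in which fusers can place the observations in the resulting cells.
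2. Swap the sample with an independent copy and bound one exponential moment.

The tools are classical. The swap is due to Vapnik and Chervonenkis [13], and the moment bound is the one behind Massart's finite class lemma [7]. Rounding to threshold indicators is standard (see [6, Fact 3.7] for a recent instance), as is the stability of pseudo-dimension under monotone maps [2, Theorem 11.3]. Theorem 2 uses the random sampling argument of Dudley [4] and Pollard [8]. Apart from [10], the closest results we know concern Lipschitz functions of several classes [3], [1, Proposition 3]; they do not allow jumps.

Section 2 sets up the problem, Section 3 proves the corrected theorem, and Section 4 gives the counterexample.

## 2 Physical Systems and Laws

Let $X_z$ collect all measurements and estimates at time or position $z$. We assume that $X_1,\dots,X_s$ are independent. They need not be identically distributed.

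For each parameter $p_i$, let $\mathcal F_i$ be a class of measurable functions from observations to $[-M,M]$. Its *pseudo-dimension* $d_i$ is the largest $m$ for which there are observations $x_1,\dots,x_m$ and reals $r_1,\dots,r_m$ such that the vector $(\mathbf 1\{g(x_j)\ge r_j\})_{j\le m}$ takes all $2^m$ values as $g$ ranges over $\mathcal F_i$. Throughout, $d=\sum_i d_i$ is finite, and the law $L:[-M,M]^n\to[-M_L,M_L]$ is measurable.

For a *fuser* $f=(f_1,\dots,f_n)\in\mathcal F_1\times\dots\times\mathcal F_n$, put

$$
\ell_f(x)=L(f_1(x),\dots,f_n(x)),\qquad
\hat E(f)=\frac1s\sum_{z=1}^s\ell_f(X_z),\qquad
E(f)=\mathbf E\,\hat E(f).
$$

The costs in [10] are displayed as sums, but the proof there treats them as averages, as we do. As in [10], we assume that minimizers $f^*$ of $E$ and $\hat f$ of $\hat E$ exist. We take $\ell_{\hat f}(x)$ to be jointly measurable in the sample and $x$, and write

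$$
\Delta=E(\hat f)-E(f^*)\ge0 .
$$

Two further conditions appear in [10]. The law is *monotone* if $|L|$ does not decrease as one coordinate is displaced farther from the true parameter vector. A class $\mathcal F_i$ has the *isolation property* if it contains, for each measurement or estimate of $p_i$, the function that returns it unchanged. Theorems 1 and 2 need neither condition, and the counterexample satisfies both.

## 3 Data Fusion Based on Uniform Variation

Write $p^{i,t}$ for the vector $p$ with its $i$th coordinate replaced by $t$. For $t\in[-M,M]$ define

$$
v_i(t)=\sup_{-M\le t_0\le\dots\le t_m\le t}\ \sum_{k=1}^m\ \sup_{p}\left|L(p^{i,t_k})-L(p^{i,t_{k-1}})\right| .
$$

Put $V_i=v_i(M)$, and call $V=\sum_iV_i$ the *uniform variation* of $L$. Thus $V_i$ is the ordinary variation of the $i$th variable's sections, measured in the supremum norm. The definition in [10] instead fixes $p$ for the whole sum.

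Suppose $V<\infty$. Each $v_i$ is nondecreasing with values in $[0,V_i]$. For $t<t'$, appending $t$ and $t'$ to a partition shows that $|L(p^{i,t'})-L(p^{i,t})|\le v_i(t')-v_i(t)$. Changing one coordinate at a time gives

$$
|L(p)-L(q)|\le\sum_{i=1}^n|v_i(p_i)-v_i(q_i)|. \tag{3.1}
$$

In particular, $R=\sup L-\inf L$ satisfies $\Delta\le R\le\min\{V,2M_L\}$.

**Example 1:** For $n=1$, $V$ is the usual variation. A law with Lipschitz constant $c_i$ in the $i$th variable has $V\le2M\sum_ic_i$. This covers the force law and the methane hydrate law of [10], which are polynomials. The discontinuous boiling law of [10] equals $p_2-\mathbf 1\{p_1\ge T_0\}$ and has $V\le 2M+1$. $\square$

We use **Sauer's lemma** [12]: if a subset of $\{0,1\}^k$ does not realize all $2^{d+1}$ patterns on any $d+1$ coordinates, then it has at most $\sum_{r\le d}\binom kr$ elements.

A *test* is a triple $(x,i,t)$ consisting of an observation, an index and a real number. A fuser $f$ *passes* the test if $v_i(f_i(x))\ge t$.

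**Lemma 1** *Let $V<\infty$ and $0<a\le1$. On any list of $k$ tests, the fusers produce at most $a^{-d}e^{ak}$ patterns of passes and failures.*

**Proof:** Suppose that some $d+1$ tests admit all patterns. Then, for some $i$, there are $d_i+1$ of them with index $i$. Choose one fuser for each pattern on these $d_i+1$ tests. For each such test $(x,i,t)$, let $r$ be the least value of $f_i(x)$ among the chosen fusers that pass it. Since $v_i$ is nondecreasing, a chosen fuser passes exactly when $f_i(x)\ge r$. This contradicts the definition of $d_i$.

Sauer's lemma therefore bounds the number of patterns by

$$
\sum_{r\le d}\binom kr\le a^{-d}(1+a)^k\le a^{-d}e^{ak}.\qquad\square
$$

**Theorem 1** *In the setting of Section 2, let $V<\infty$. Then $\Delta\le V$, and for $0<\epsilon<V$, whatever the sensor distributions,*

$$
\mathbf P[\Delta>\epsilon]\le n^d\left(\frac{8V}{\epsilon}\right)^{3d}\exp\left(-\frac{s\epsilon^2}{256M_L^2}\right). \tag{3.2}
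$$

*Hence $\Delta\to0$ almost surely as $s\to\infty$. If $\epsilon>0$, $0<\delta<1$ and $nV^3\epsilon\le10^7M^4$, then any sample of size at least (1.1) gives $\mathbf P[\Delta>\epsilon]\le\delta$.*

**Proof:** Since $\Delta\le R$, we may assume $\epsilon<R$. Say that a set $G$ of fusers *represents* the class on observations $x_1,\dots,x_{2s}$ if every fuser $f$ has some $g\in G$ with

$$
\sum_{j=1}^{2s}|\ell_f(x_j)-\ell_g(x_j)|\le\frac{s\epsilon}2. \tag{3.3}
$$

*Step 1: counting.* Put $h=\epsilon/(4n)$. Take all tests $(x_j,i,t)$ in which $t$ is a positive multiple of $h$ not exceeding $V_i$. There are at most $2sV/h=8snV/\epsilon$ of them.

If $f$ and $g$ have the same pattern, then $|v_i(f_i(x_j))-v_i(g_i(x_j))|<h$ for all $i$ and $j$. By (3.1), each term in (3.3) is then at most $nh=\epsilon/4$. So one fuser from each pattern forms a representing set. By Lemma 1 with $a=\epsilon^3/(512nVR^2)$, and since $R\le V$, this set has size at most

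$$
N=n^d\left(\frac{8V}{\epsilon}\right)^{3d}\exp\left(\frac{s\epsilon^2}{64R^2}\right).
$$

*Step 2: swapping.* Let $X'$ be an independent copy of the sample $X$, and put

$$
D_z(f)=(\ell_f-\ell_{f^*})(X_z')-(\ell_f-\ell_{f^*})(X_z),\qquad W=\sum_{z=1}^sD_z(\hat f).
$$

Then $|D_z(f)|\le2R$. Because $\hat E(\hat f)\le\hat E(f^*)$, we have $\mathbf E[W\mid X]\ge s\Delta$. Jensen's inequality gives $\mathbf Ee^{\lambda s\Delta}\le\mathbf Ee^{\lambda W}$ for $\lambda>0$.

Draw independent uniform signs $\sigma_z$, and exchange $X_z$ with $X_z'$ whenever $\sigma_z=-1$. This preserves the distribution of $(X,X')$. It turns $W$ into $W^\sigma=\sum_z\sigma_zD_z(f^\sigma)$, where $f^\sigma$ is the fuser selected from the new sample.

Now fix $(X,X')$ and a representing set $G$ for these $2s$ observations with $|G|\le N$. Replacing $f^\sigma$ by its representative changes $W^\sigma$ by at most $s\epsilon/2$. Using $\cosh u\le e^{u^2/2}$, we get

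$$
\mathbf E_\sigma e^{\lambda W^\sigma}
\le e^{\lambda s\epsilon/2}\sum_{g\in G}\prod_{z=1}^s\cosh(\lambda D_z(g))
\le Ne^{\lambda s\epsilon/2+2\lambda^2R^2s}.
$$

Average over $(X,X')$ and apply Markov's inequality with $\lambda=\epsilon/(8R^2)$:

$$
\mathbf P[\Delta>\epsilon]\le Ne^{-\lambda s\epsilon/2+2\lambda^2R^2s}=N\exp\left(-\frac{s\epsilon^2}{32R^2}\right). \tag{3.4}
$$

Substituting $N$ and using $R\le2M_L$ proves (3.2). This bound is summable in $s$, so the Borel–Cantelli lemma gives almost sure convergence. Finally, $512\cdot10^7<(128e)^4$, so the condition $nV^3\epsilon\le10^7M^4$ implies $n(8V/\epsilon)^3\le(128eM/\epsilon)^4$. With $s$ at least (1.1), the right side of (3.2) is then at most $\delta$. $\square$

For each fixed law with $V<\infty$, Theorem 1 gives (1.1) for all sufficiently small $\epsilon$. If $V\le M$ and $n\le10^7$, it gives (1.1) for every $\epsilon$. Choosing the tests at random removes the restriction on $n$.

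**Theorem 2** *In the setting of Section 2, let $0<\epsilon<V<\infty$. Then*

$$
\mathbf P[\Delta>\epsilon]\le2\left(\frac{16V}{\epsilon}\right)^{2d}\exp\left(-\frac{s\epsilon^2}{128M_L^2}\right).
$$

*Hence, for all $n$, all $\epsilon>0$ and all $0<\delta<1$, the sample size (1.1) with $\max\{M,V\}$ in place of $M$ gives $\mathbf P[\Delta>\epsilon]\le\delta$.*

**Proof:** Only Step 1 changes. Call two fusers *far* if (3.3) fails for them. Draw a test $(x_j,i,t)$ by taking $j$ uniformly, $i$ with probability $V_i/V$, and $t$ uniformly in $[0,V_i]$. By (3.1), this test distinguishes far fusers $f$ and $g$ with probability

$$
\frac1{2sV}\sum_{j,i}|v_i(f_i(x_j))-v_i(g_i(x_j))|>\alpha:=\frac{\epsilon}{4V}.
$$

Given $m\ge2$ pairwise far fusers, draw $k=\lceil(2/\alpha)\ln m\rceil$ independent tests. Since $\binom m2e^{-\alpha k}<1$, some list of $k$ tests distinguishes every pair. Lemma 1 with $a=\alpha/4$ gives $m\le(4/\alpha)^dm^{1/2}e^{1/4}$, so $m\le2(16V/\epsilon)^{2d}$. A maximal pairwise far set is representing, so (3.4) holds with $N=2(16V/\epsilon)^{2d}$. The sample size follows by substitution, and the case $\epsilon\ge V$ is trivial. $\square$

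A *basic set* $S$ selects one measurement or estimate for each parameter. Under the isolation property it is itself a fuser, so $E(f^*)\le E(S)$. This gives the corrected form of Corollary 1 of [10].

**Corollary 1** *Let $V<\infty$ and let every $\mathcal F_i$ have the isolation property. Under the sample size conditions of Theorem 1 or Theorem 2, with probability at least $1-\delta$ we have $E(\hat f)\le E(S)+\epsilon$ for every basic set $S$.*

## 4 A Two-Sensor Counterexample

We now show that two changes to the theorem of [10] are needed: its variation hypothesis must be strengthened, and its sample size must take account of the law. The construction uses two folklore devices. Arbitrary sets can be encoded in an ordered family of functions, and unions of small intervals can avoid any finite sample.

**Proposition 1** *Let $n=d=2$, $M=3$ and $M_L=1$.*

*(a) There is a system with bounded iid measurements, fuser classes with the isolation property, and a monotone law of variation at most 2 on every axis-parallel line, such that for every $s$ and every choice of empirical minimizer,*

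$$
\mathbf P[\Delta=1/4]\ge1-2^{-s}.
$$

*(b) For each fixed $s$, the same inequality holds for a system with these properties whose law is also Lipschitz and has $\ln V=O(s)$.*

**Proof:** (a) Let the true parameters be $p_1=p_2=0$, and let

$$
L(p_1,p_2)=\mathbf 1\{p_1\ne p_2\}.
$$

This law is monotone in the sense of Section 2 and has variation at most 2 on every axis-parallel line. The first sensor returns $U$, uniform on $[2,3)$, and the second returns $0$.

Put $A_1=[2,5/2)$. Let $A_2,A_3,\dots$ list all sets obtained, for some $r\ge1$, by cutting $[2,3)$ into $4r$ equal half-open intervals and taking the union of $3r$ of them. Let $\mathcal F_1$ consist of the identity and the functions $\varphi_k$, and let $\mathcal F_2$ consist of the identity and the constants $\psi_k$, where

$$
\varphi_k(u)=\frac1{2k+\mathbf 1_{A_k}(u)},\qquad \psi_k=\frac1{2k},\qquad k\ge1 .
$$

On the range of its sensor, each class is totally ordered pointwise. It therefore cannot realize both patterns $(1,0)$ and $(0,1)$, and its pseudo-dimension is 1.

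The fuser $(\varphi_k,\psi_k)$ has loss $\mathbf 1_{A_k}(U)$, and every other fuser has loss identically 1. Thus $E(f^*)=1/2$, attained at $k=1$, while every $k\ge2$ has expected loss $3/4$.

A sample of size $s$ meets at most $s$ of the $4s$ intervals at level $r=s$. So some $A_k$ with $k\ge2$ avoids the sample, and $\min\hat E=0$. With probability $1-2^{-s}$ the sample meets $A_1$. On that event every empirical minimizer is a pair $(\varphi_k,\psi_k)$ with $k\ge2$, and $\Delta=1/4$.

(b) Keep only $A_1$ and the sets at level $r=s$. Number them $1,\dots,K$, where $K=1+\binom{4s}{s}\le16^s$, and define the classes as before. The two outputs of any fuser are either equal or at least $\gamma=(2K+1)^{-2}$ apart. The Lipschitz law $\min\{1,|p_1-p_2|/\gamma\}$ therefore gives the same losses as before. It is monotone, has variation at most 2 on every axis-parallel line, and has $V\le12/\gamma$. $\square$

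Part (a) refutes both conclusions of Theorem 1 of [10]. Part (b) shows that, even for Lipschitz laws, no sample size depending only on $n,d,M,M_L,\epsilon,\delta$ suffices when $\epsilon<1/4$ and $\delta<1/2$. It also shows that the logarithmic dependence on $V$ in our bounds has the right order.

The example locates the gap in [10]. The law in (a) is the sum of $\mathbf 1\{p_1>p_2\}$ and $\mathbf 1\{p_1<p_2\}$, each monotone in each variable, so the decomposition used there is available. What fails is the product rule. Covers built with the other arguments held constant need not combine into a cover when those arguments vary with the fuser. Inequality (3.1) supplies the missing uniformity.

## 5 Conclusions

Bounded variation in each variable separately does not guarantee that least-violation fusion converges. For bounded fuser classes of finite pseudo-dimension, finite uniform variation does, and the proof needs only one count and one swap. The sample size of [10] then holds unchanged when $nV^3\epsilon\le10^7M^4$ or $V\le M$, and in general with $\max\{M,V\}$ in place of $M$. Laws such as $\mathbf 1\{p_1\ne p_2\}$, which jump along a diagonal, are not covered. By Proposition 1, any guarantee for that law needs assumptions beyond those of [10].
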